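# Constant-factor overparameterization suffices for Langevin training of shallow ReLU networks on a sphere of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tamed unadjusted stochastic Langevin algorithm (TUSLA), with a geometric cooling schedule, for training both layers of a bias-free ReLU network with one hidden layer. The labels are bounded, and the input has a density bounded above and below on a sphere of fixed dimension. We prove an oracle inequality that holds for every regression function. Let $\gamma\in(0,1]$ and $CM/\gamma^2\le N\le P$. After $P^{O(1/\gamma)}$ single-sample iterations, with probability at least $1-1/P$, a network of width $N$ has excess risk at most $1+\gamma$ times that of the best network of width $M$ whose coefficients have $\ell^1$ norm at most $P$, plus $1/P$. The constants, including the one in the exponent, depend only on the input dimension and the density bounds. In particular, under these assumptions, any teacher with $M$ neurons is learned to accuracy $\varepsilon$ by a student with $O(M)$ neurons, in time polynomial in $M$, $1/\varepsilon$ and the size of the teacher's weights. No separation or conditioning of the teacher is required. The proof uses no mixing estimate. It combines local stationarity of the Langevin diffusion with a deletion lemma and a Whitney-type finiteness principle for ReLU neurons.

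## 1. Introduction

Let $X=(Y,Z)$ take values in $\mathbb R\times\mathbb S^{m-1}$, where $m\ge2$, and let $\sigma(t):=\max\{t,0\}$. We consider the network
$$
f_\theta(z):=\sum_{j=1}^N a_j\,\sigma(\langle w_j,z\rangle),\qquad \theta=(a,w)\in\mathbb R^d,\quad d:=(m+1)N,
$$
and the non-convex stochastic optimization problem
$$
\text{minimize}\quad \mathbb R^d\ni\theta\mapsto \tfrac12\mathbb E\big[(Y-f_\theta(Z))^2\big]+\tfrac\eta2|\theta|^2. \tag{1}
$$
The stochastic gradient of (1) is discontinuous and grows super-linearly.

TUSLA was introduced in [17] to handle super-linear growth. Lim, Neufeld, Sabanis and Zhang [15] extended its analysis to stochastic gradients that are only continuous in average, and applied it to ReLU networks whose input weights are frozen. As in [21], their excess risk bound comes from convergence to the Gibbs measure $\pi_\beta$ at inverse temperature $\beta$. Its constants are exponential in $d$ and $\beta$, and they observe that this dependence enters only through the contraction estimate for the diffusion. The recent non-smooth analysis in [18] is also exponential in $\beta$ in general. For general potentials the obstruction is real, and simulated annealing needs a logarithmic schedule [12]. This leaves open whether TUSLA can train a ReLU network of a useful size in polynomial time.

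One line of research approaches this question through wide networks. Mean-field Langevin dynamics converges globally [5, 20], but the general log-Sobolev constants are exponentially small in the inverse accuracy. Polynomial time is obtained in [25] at infinite width, for a different type of noise. The recent work [24] bounds the loss along Langevin dynamics by a change of measure instead of a log-Sobolev inequality.

A second line assumes that the labels come from a teacher with $M$ neurons. For $N=M$ there are spurious local minima, and experiments suggest that mild overparameterization makes them rare [22]. Convergence is known, for example, for a single teacher neuron [26], for orthonormal teachers with polynomially many students [14], and locally for separated teachers [28]. Several of these results are polynomial in $m$, which ours is not. Finally, approximation theory gives sharp worst-case rates over function classes [2, 23], without addressing gradient training.

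We compare the trained network with the best narrower network for the given target. Suppose that $m$ is fixed, $Y$ is bounded, and $Z$ has a density bounded above and below. Theorem 2.1 shows that annealed TUSLA at width $O(M/\gamma^2)$ comes, in polynomial time, within a factor $1+\gamma$ and a polynomially small additive error of the best width-$M$ network with polynomially bounded weights. The width does not depend on the accuracy, and the target is arbitrary. To our knowledge, no such guarantee was known for gradient-based training, even when the target is itself a network.

The proof rests on two deterministic facts.

- If $N\ge CM$, some neuron can be deleted at a cost of order $1/N$ times the sum of the current error and the error of the competitor (Lemma 4.4).
- If no bounded number of new neurons improves the fit substantially, then neither do the $M$ neurons of the competitor together (Lemma 4.5).

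When the temperature is matched to the current error, the first fact makes the relevant energy barriers logarithmic, so the diffusion crosses them in polynomial time. The second fact shows that crossing them is enough.

Several ideas are borrowed. Drawing conclusions from local stationarity of a slowly mixing chain is the method of [3, 16]; see also [27]. Exchange arguments for sparse regression appear in [1], under a restricted condition number that ReLU neurons lack. Lemma 4.5 is modelled on the finiteness principles of Whitney extension theory [7, 8], with a count of active scales as in [4]. The bounded overlap of nearest-neighbour balls is classical [19].

Section 2 states the main result and Section 3 gives two applications. They are proved in Sections 4 and 5, with auxiliary proofs in Appendix A.

We end with some notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2:=L^2(\mathcal L(Z))$, and $\langle\cdot,\cdot\rangle$ for both inner products. Set $f^*(z):=\mathbb E[Y\mid Z=z]$ and $\varphi_v:=\sigma(\langle v,\cdot\rangle)$. Then $\|f-f^*\|^2$ is the excess risk of $f$, and the objective in (1) differs by a constant from
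$$
u(\theta):=\tfrac12\|f_\theta-f^*\|^2+\tfrac\eta2|\theta|^2 .
$$
The letter $C$ denotes constants that depend only on $m$ and on the number $\kappa$ in Assumption 2. Its value may change from line to line.

## 2. Assumptions and main results

For $x=(y,z)$, let
$$
H(\theta,x):=(f_\theta(z)-y)\nabla_\theta f_\theta(z)+\eta\theta,\qquad H_\lambda(\theta,x):=\frac{H(\theta,x)}{1+\sqrt\lambda\,|\theta|^2},
$$
with the convention $\sigma'(0)=0$. The annealed TUSLA algorithm is
$$
\theta_0^\lambda:=\theta_0,\qquad \theta^\lambda_{n+1}=\theta^\lambda_n-\lambda H_\lambda(\theta_n^\lambda,X_{n+1})+\sqrt{2\lambda/\beta(n)}\;\xi_{n+1}, \tag{2}
$$
where the $\xi_n$ are independent standard Gaussian vectors.

The schedule is determined by a precision $P\ge N$ and a stage length $T$ with $T/\lambda\in\mathbb N$. We set
$$
\eta:=P^{-6},\qquad \beta_k:=2^k\quad\text{for } 0\le k\le k_*:=\lceil3\log_2P\rceil . \tag{3}
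$$
Stage $k$ consists of $T/\lambda$ iterations with $\beta(n)=\beta_k$. The output $\hat\theta$ is the last iterate of stage $k_*$.

### 2.1. Assumptions

**Assumption 1.** The $X_n$ are i.i.d. copies of $X$, and $|Y|\le1$. The initial value $\theta_0$ is uniform on the unit ball of $\mathbb R^d$. Moreover, $\theta_0$, $(X_n)$ and $(\xi_n)$ are independent.

**Assumption 2.** For some $\kappa\ge1$, the law of $Z$ has a density with values in $[1/\kappa,\kappa]$ with respect to the uniform probability measure on $\mathbb S^{m-1}$.

Nothing further is assumed about $f^*$.

### 2.2. Main results

Define the comparison class and its best error by
$$
\Sigma_M(B):=\Big\{\sum_{l=1}^Mc_l\varphi_{v_l}:\ |v_l|=1,\ \sum_{l=1}^M|c_l|\le B\Big\},\qquad \mathrm{OPT}_M(B):=\min_{g\in\Sigma_M(B)}\|g-f^*\|^2 .
$$

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. There exists $C_0=C_0(m,\kappa)$ such that, whenever $\gamma\in(0,1]$, $M\ge1$ and*
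$$
C_0M/\gamma^2\le N\le P,\qquad T\ge P^{C_0/\gamma},\qquad \lambda\le T^{-C_0},
$$
*the output of (2)–(3) satisfies, with probability at least $1-1/P$,*
$$
\|f_{\hat\theta}-f^*\|^2\le(1+\gamma)\,\mathrm{OPT}_M(P)+\frac1P . \tag{4}
$$
*The parameters can be chosen so that the total number of iterations is at most $P^{C/\gamma}$.*

**Remark 2.2.** The schedule requires no knowledge of $M$ or of $\mathrm{OPT}_M(P)$. If $f_{\hat\theta}$ is truncated to $[-1,1]$, then (4) also holds in expectation, with $5/P$ in place of $1/P$.

**Remark 2.3.** The degree of the polynomial depends on $m$, $\kappa$ and $\gamma$, and we make no attempt to optimize it. Each iteration uses a fresh sample. The proof uses the lower bound on the density, and it does not cover empirical distributions or networks with biases on a bounded domain. We do not claim that the law of $\hat\theta$ is close to $\pi_\beta$.

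## 3. Applications

### 3.1. Learning an arbitrary teacher

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, and suppose that $f^*\in\Sigma_M(B)$. Let $N\ge C_0M$, $\varepsilon\in(0,1)$ and $P:=\max\{N,B,1/\varepsilon\}$. Then (2)–(3), with at most $P^C$ iterations, returns a network of width $N$ such that $\|f_{\hat\theta}-f^*\|^2\le\varepsilon$ with probability at least $1-1/P$.*

The teacher's neurons may be arbitrarily close to one another, may have coefficients of either sign, and may nearly cancel. Noiseless teachers with non-degenerate centred Gaussian inputs are covered after replacing $(Y,Z)$ by $(Y/(B|Z|),Z/|Z|)$.

### 3.2. Approximation rates are attained by training

**Corollary 3.2.** *Let Assumptions 1 and 2 hold. Suppose that, for some $A\ge1$ and $p,q\ge0$, one has $\mathrm{OPT}_M(AM^q)\le AM^{-p}$ for all $M\ge1$. Let $N\ge C_0$ and $P\ge(AN)^{1+p+q}$. Then (2)–(3), with at most $P^C$ iterations, achieves*
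$$
\|f_{\hat\theta}-f^*\|^2\le3(2C_0)^pAN^{-p}
$$
*with probability at least $1-1/P$.*

Thus every polynomial approximation rate that is realized with polynomially bounded weights is also realized by training, with no logarithmic loss.

## 4. Proof overview of the main results

Throughout, Assumptions 1 and 2 hold, and $P\ge N$ are larger than a constant $C$. We set
$$
\ell:=\log P,\qquad D:=N\ell,
$$
and $\beta$ denotes one of the $\beta_k$, so that $1\le\beta\le2P^3$.

### 4.1. Auxiliary processes

Let $\Theta$ solve
$$
\mathrm d\Theta_t=-\nabla u(\Theta_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t,\qquad \Theta_0=\theta_0,
$$
with $\beta=\beta_k$ on $[kT,(k+1)T)$.

**Lemma 4.1.** *If $T\ge P$ and $\lambda\le T^{-C}$, then the laws of $\hat\theta$ and $\Theta_{(k_*+1)T}$ are within $P^{-2}$ in total variation.*

For fixed $\beta$, write $\mu S_t$ for the evolution of a measure $\mu$ under the diffusion, and let $\pi_\beta\propto e^{-\beta u}$. The function $u$ is locally Lipschitz, and the diffusion does not explode (see Appendix A.2). It is therefore the symmetric diffusion associated with the Dirichlet form $\beta^{-1}\int|\nabla F|^2\mathrm d\pi_\beta$ [9].

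We use two standard consequences. The measure $\pi_\beta$ is invariant. Moreover, if $\mu$ is a probability measure with bounded density relative to $\pi_\beta$, and $\rho_t:=\mathrm d(\mu S_t)/\mathrm d\pi_\beta$, then entropy dissipation gives
$$
\frac4\beta\int_0^T\!\!\int|\nabla\sqrt{\rho_t}|^2\,\mathrm d\pi_\beta\,\mathrm dt\le \mathrm{KL}(\mu\,|\,\pi_\beta). \tag{5}
$$

We call a measure *$(\beta,E)$-dominated* if its Lebesgue density is at most $e^{E-\beta u}$.

**Lemma 4.2.** *Let $\mu$ be $(\beta,E)$-dominated, where $0\le E\le P^4$. Then:*

1. *$\mu S_t$ is $(\beta,E)$-dominated for all $t\ge0$;*
2. *$\mu(\beta u>E+CD)\le P^{-3}$;*
3. *the restriction of $\mu$ to $\{\beta u\le E+CD\}$ is $(2\beta,2E+CD)$-dominated.*

Within a stage we use the rescaled parameter $\sqrt{\beta\eta}\,\theta$, whose components are again called $(a,w)$. Put
$$
y:=\beta\eta f^*,\qquad \tau:=\eta\sqrt\beta\in[P^{-6},1],\qquad \Phi_wa:=\sum_ja_j\varphi_{w_j}.
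$$
By homogeneity, $\beta u$ becomes
$$
U(a,w):=\tfrac12\big(\tau^{-2}\|y-\Phi_wa\|^2+|a|^2+|w|^2\big).
$$

For any finite list $w$ of neurons, define
$$
Q(w):=\min_a\big\{\tau^{-2}\|y-\Phi_wa\|^2+|a|^2\big\},
$$
and let $\bar a=\bar a(w)$ be the minimizer. Expanding around $\bar a$ gives
$$
\tau^{-2}\|y-\Phi_wa\|^2+|a|^2=Q(w)+\tau^{-2}\|\Phi_w(a-\bar a)\|^2+|a-\bar a|^2. \tag{6}
$$

For $\psi\in L^2$, set
$$
\hat\psi(v):=\langle\psi,\varphi_v\rangle,\qquad |\psi|_w^2:=\tau^2\|\psi\|^2+\sum_j\hat\psi(w_j)^2 .
$$
The residual $r:=\tau^{-2}(y-\Phi_w\bar a)$ satisfies $\hat r(w_j)=\bar a_j$ and $|r|_w^2=Q(w)$. Consequently,
$$
2\langle y,\psi\rangle-|\psi|_w^2=Q(w)-|\psi-r|_w^2\qquad\text{for all }\psi\in L^2. \tag{7}
$$
In particular, $Q(w)$ is the maximum of the left side of (7). Hence adding neurons does not increase $Q$. Also, if some of the neurons are multiplied by $t\ge 0$, then $Q$ is a convex function of $t^2$.

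We write $w^J$ for $w$ with the neurons indexed by $J$ deleted, and $w\oplus v$ for $w$ with the neurons in the list $v$ added.

### 4.2. Preliminary estimates

Let $n_*=n_*(m)$ be the integer in Lemma 4.5 below. The first lemma contains everything that we need from the dynamics.

**Lemma 4.3 (local stationarity).** *Let $\mu_0$ be a $(\beta,E)$-dominated probability measure with $0\le E\le P^3$. Let $\alpha\ge\ell$ and $T\ge e^\alpha P^C$. Then there exist $t\in[0,T]$ and a measure $\mu'\le\mu_0S_t$, with mass at least $1-P^{-2}$ and density at most $e^{CD}$, such that $\mu'$-almost everywhere:*

1. *$U\le E+CD$;*
2. *$2U\le Q(w)+|w|^2+20D$;*
3. *$|w|^2\le\frac N{N-1}|\bar a|^2+10D$;*
4. *if $|J|=n_*$ and $Q(w^J)-Q(w)\le\alpha$, then $Q(w^J)-Q(w^J\oplus v)\le\alpha+C\ell$ for every list $v$ of $n_*$ unit vectors.*

The next two lemmas are deterministic. They hold for all $y\in L^2$ and $\tau\in(0,1]$.

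**Lemma 4.4 (deletion).** *Let $g$ be a network with $M$ neurons, and let $w$ be a list of $N'\ge CM$ neurons. Then, for some $j$,*
$$
Q(w^{\{j\}})-Q(w)\le\frac C{N'}\big(Q(w)+\tau^{-2}\|y-g\|^2\big).
$$

**Lemma 4.5 (finiteness principle).** *There exists $n_*=n_*(m)$ with the following property. Suppose that $Q(w)-Q(w\oplus v)\le\Lambda$ for every list $v$ of $n_*$ unit vectors. Then, for all unit vectors $v_1,\dots,v_M$, there exists $\psi\in L^2$ such that*
$$
|\psi|_w^2\le CM\Lambda,\qquad \max_{l\le M}|\hat\psi(v_l)-\hat r(v_l)|\le C\tau^{-1/3}\big(\Lambda+Q(w)\big)^{1/2}.
$$

Lemmas 4.1–4.5 are proved in Appendix A.

### 4.3. Proof of the main theorem

The following proposition describes one stage. It is essential that $C_1$ does not depend on $K$.

**Proposition 4.6.** *There exists $C_1=C_1(m,\kappa)$ with the following property. Let $K\ge1$, $N\ge CK^2M$ and $T\ge P^{CK}$. Set $\mathrm{OPT}:=\mathrm{OPT}_M(P)$, and suppose that $\beta\,\mathrm{OPT}\le KD$. If $\mu_0$ is a $(\beta,KD)$-dominated probability measure, then $\mu_0S_T$ is bounded below by a measure of mass at least $1-P^{-2}$ that is $(\beta,\frac12\beta\,\mathrm{OPT}+C_1D)$-dominated.*

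*Proof.* Let $g$ be $\beta\eta$ times a minimizer in the definition of $\mathrm{OPT}$. Its coefficients have $\ell^1$ norm at most $\beta\eta P$, and
$$
\tau^{-2}\|y-g\|^2=\beta\,\mathrm{OPT}\le KD.
$$
Apply Lemma 4.3 with $E=KD$ and $\alpha=C'K\ell$, where $C'=C'(m,\kappa)$ is fixed below. Consider a point $(a,w)$ that satisfies its four conclusions.

By conclusion 1, we have $Q(w)\le CKD$. Applying Lemma 4.4 $n_*$ times gives a set $J$ with $|J|=n_*$ and $Q(w^J)-Q(w)\le CK\ell$. We take $C'$ to be this constant.

By conclusion 4, the list $w':=w^J$ satisfies the hypothesis of Lemma 4.5 with $\Lambda=CK\ell$. Let $\psi$ be the function that Lemma 4.5 provides for the neurons of $g$. Write
$$
a':=\bar a(w'),\qquad f':=\Phi_{w'}a',\qquad r':=\tau^{-2}(y-f').
$$
Since $\beta\eta P\tau^{-1/3}=\beta^{5/6}P^{-3}\le 2$, we have
$$
|\langle g,r'-\psi\rangle|\le C\sqrt{KD}\le CD.
$$
By the Cauchy–Schwarz inequality and $N\ge K^2M$,
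$$
\begin{aligned}
\langle g,\psi\rangle&=\langle g-f',\psi\rangle+\sum_ja_j'\hat\psi(w'_j)\\
&\le\big(\tau^{-2}\|g-f'\|^2+|a'|^2\big)^{1/2}|\psi|_{w'}\le C\sqrt{KD\cdot MK\ell}\le CD .
\end{aligned}
$$
Thus $\langle g,r'\rangle\le CD$.

On the other hand, $\langle f',r'\rangle=|a'|^2$, so that
$$
2\langle g,r'\rangle-2|a'|^2=\tau^{-2}\big(\|y-f'\|^2+\|g-f'\|^2-\|y-g\|^2\big).
$$
It follows that
$$
Q(w')+|a'|^2\le\beta\,\mathrm{OPT}+CD. \tag{8}
$$

Extend $a'$ by zero on $J$. Then (6) gives $|a'-\bar a(w)|^2\le Q(w')-Q(w)\le\alpha$. Since $N\ge K^2$,
$$
|\bar a(w)|^2\le|a'|^2+C\sqrt{KD\cdot K\ell}\le|a'|^2+CD.
$$
Conclusion 3 now yields $|w|^2\le|a'|^2+CD$. Combining this with conclusion 2, the inequality $Q(w)\le Q(w')$ and (8), we obtain
$$
U\le\tfrac12\beta\,\mathrm{OPT}+CD\qquad\mu'\text{-almost everywhere.}
$$
As $\mu'$ has density at most $e^{CD}$, it is $(\beta,\frac12\beta\,\mathrm{OPT}+C_1D)$-dominated. By Lemma 4.2(1), so is $\mu'S_{T-t}\le\mu_0S_T$. ∎

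**Proof of Theorem 2.1.** Let $K:=C_2/\gamma$, where $C_2=C_2(m,\kappa)$ is large, and then choose $C_0$ large. Since $\mathrm{OPT}\le\|f^*\|^2\le1$, there is a last index $k_0\le k_*$ such that $\beta_{k_0}\mathrm{OPT}\le KD$.

We follow a sub-probability measure lying below the law of $\Theta$. Its mass will remain above $1/2$, so normalizing it changes $E$ by at most $\log2$.

The law of $\theta_0$ is $(1,CD)$-dominated, because its density is at most $d^{d/2}$ and $u\le2$ on the unit ball. Proposition 4.6 therefore applies to stage $0$.

Suppose that it applies to a stage $k<k_0$. By Lemma 4.2, after discarding mass at most $2P^{-2}$, the measure at the start of stage $k+1$ is $(\beta_{k+1},E)$-dominated with
$$
E=\tfrac12\beta_{k+1}\mathrm{OPT}+CD\le\tfrac12KD+CD\le KD-\log 2 .
$$
So the proposition applies again. At the end of stage $k_0$ we thus have domination with
$$
E/\beta\le\tfrac12\mathrm{OPT}+CD/\beta_{k_0}.
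$$

In the remaining stages we use only Lemma 4.2. Passing from $\beta_k$ to $\beta_{k+1}$ discards mass at most $P^{-3}$ and increases $E/\beta$ by at most $CD/\beta_k$. These increments sum to at most $CD/\beta_{k_0}$, and $E$ remains below $P^4$.

Lemmas 4.2(2) and 4.1 now show that, outside an event of probability at most $C\ell P^{-2}\le 1/P$,
$$
\|f_{\hat\theta}-f^*\|^2\le2u(\hat\theta)\le\mathrm{OPT}+CD/\beta_{k_0}.
$$
If $k_0=k_*$, the last term is at most $C\ell P^{-2}\le1/P$. Otherwise $\beta_{k_0}\mathrm{OPT}>KD/2$, and it is at most $2C\,\mathrm{OPT}/K\le\gamma\,\mathrm{OPT}$. This proves (4).

Finally, take $T=\lceil P^{C_0/\gamma}\rceil$ and $\lambda=T^{-\lceil C_0\rceil}$. The number of iterations is then $(k_*+1)T/\lambda\le P^{C/\gamma}$. ∎

## 5. Proof of results in Section 3

**Proof of Corollary 3.1.** We have $\mathrm{OPT}_M(P)=0$. Apply Theorem 2.1 with $\gamma=1$. ∎

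**Proof of Corollary 3.2.** Take $\gamma=1$ and $M=\lfloor N/C_0\rfloor\ge N/(2C_0)$. Since $P\ge AM^q$ and $1/P\le AN^{-p}$, the right side of (4) is at most $2AM^{-p}+AN^{-p}$. ∎

## Appendix A. Proof of auxiliary results

### A.1. Proof of the deterministic lemmas

Since $\sigma(t)=|t|/2+t/2$, each $\hat\psi$ is the sum of an even, positively homogeneous function and a linear function. We describe the even part in projective charts.

Let $m'$ be the odd element of $\{m-1,m\}$, and regard $\mathbb R^{m-1}$ as a subspace of $\mathbb R^{m'}$. Put $s:=(m'+3)/2$, which is an integer, and let $\|\cdot\|_s$ be the norm of $H^s(\mathbb R^{m'})$. A function on $\mathbb R^{m'}$ is called *symmetric* if it is even in the extra coordinate, when there is one.

Fix a coordinate $i\le m$. For $v\in\mathbb R^m$ with $v^i\ne0$, let $x(v)\in\mathbb R^{m-1}$ be $v/v^i$ with its $i$-th coordinate deleted. Compactly supported functions of $x(v)$ are read as zero when $v^i=0$. Let $\mathcal B:=B(0,30\sqrt m)\subset\mathbb R^{m'}$.

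**Lemma A.1.**

1. *For each $\psi\in L^2$ there is a symmetric $q$ with $\|q\|_s\le C\|\psi\|$ such that the even part of $\hat\psi$ equals $|v^i|\,q(x(v))$ whenever $x(v)\in\mathcal B$.*
2. *For each $q\in H^s$ supported in $\mathcal B$ there is $\psi$ with $\|\psi\|\le C\|q\|_s$ and $\hat\psi(v)=|v^i|\,q(x(v))$ for all $v$.*

*Proof.* The cosine transform $F\mapsto\int|\langle\cdot,z\rangle|F(z)\,\mathrm dz$ annihilates odd functions. On spherical harmonics of even degree $k$ it acts by non-zero multipliers of modulus comparable to $(1+k)^{-(m+2)/2}$; see [11, §3.4] or [2, Appendix D]. It is therefore an isomorphism from the even functions in $L^2(\mathbb S^{m-1})$ onto the even functions in $H^{(m+2)/2}(\mathbb S^{m-1})$.

By Assumption 2, multiplication by the density of $Z$ is an isomorphism from $L^2$ onto $L^2(\mathbb S^{m-1})$. If the product is even, then $\hat\psi$ has no linear part. Passing to the chart gives both claims with the space $H^{(m+2)/2}(\mathbb R^{m-1})$.

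For even $m$ this space is $H^s(\mathbb R^{m'})$. For odd $m$ it is the trace space of $H^s(\mathbb R^{m'})$, and a bounded extension can be symmetrized. ∎

Let $L_cq$ denote the first-order Taylor polynomial of $q$ at $c$. The *stencil* at $(c,h)$ is the set $\{c,c+he_1,\dots,c+he_{m-1}\}$.

**Lemma A.2.** *Let $c\in\mathbb R^{m-1}$ and $0<h\le C$. Let $\chi$ be supported in $B(c,Ch)$, with $|\nabla^j\chi|\le Ch^{-j}$ for $0\le j\le s$. Then:*

1. *$\|\chi\,(q-L_cq)\|_s\le C\|q\|_s$;*
2. *if $q$ is symmetric and $|q|\le Ah^{3/2}$ on the stencil at $(c,h)$, then $\|\chi q\|_s\le C(\|q\|_s+A)$.*

*Proof.* The rescaling $\tilde q(x):=h^{-3/2}q(c+hx)$ preserves $\|\nabla^sq\|_{L^2}$. For functions supported in a ball of bounded radius, this seminorm controls $\|\cdot\|_s$. We claim that
$$
\|\tilde q-L_0\tilde q\|_{H^s(B(0,C))}\le C\|\nabla^s\tilde q\|_{L^2}. \tag{9}
$$

Split $\tilde q$ at frequency $1$. The right side of (9) bounds the $H^s$ norm of the high-frequency part, and hence its $C^1$ norm. The derivatives of orders $2,\dots,s$ of the low-frequency part are uniformly bounded by
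$$
C\int_{|\xi|\le1}|\xi|^2|\mathcal F\tilde q(\xi)|\,\mathrm d\xi\le C\|\nabla^s\tilde q\|_{L^2},
$$
because $4-2s>-m'$. Taylor's formula gives (9), and part 1 follows.

For part 2, (9) and the Sobolev embedding show that $|L_0\tilde q|\le C(\|q\|_s+A)$ on the stencil at $(0,1)$. By symmetry, $L_0\tilde q$ does not depend on the extra coordinate. All of its coefficients therefore obey the same bound, and part 2 follows from part 1. ∎

**Proof of Lemma 4.4.** By continuity of $Q$, we may assume that the $w_j$ span distinct lines. Put
$$
G:=\tau^{-2}\|\Phi_w\bar a-g\|^2+|\bar a|^2\le2Q(w)+2\tau^{-2}\|y-g\|^2.
$$
Choose $i$ so that the set $\mathcal X$ of points $x(w_j)$ lying in $[-1,1]^{m-1}$ has at least $N'/m$ elements. Let $n_0:=2m+1$, and let $n_1$ be a large integer depending only on $m$.

*Step 1: nearest-neighbour balls.* For $x\in\mathcal X$, call the $n_1$ nearest other points of $\mathcal X$ its *neighbours*, breaking ties arbitrarily. Let $\varrho(x)$ be the distance to the farthest of them, and let $B_x:=B(x,\varrho(x))\subset\mathcal B$.

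Each point $z$ lies in at most $C$ of the closed balls $\bar B_x$. Indeed, cover $\mathbb R^{m'}$ by $C$ cones with apex $z$ and angular diameter less than $\pi/3$. Suppose that one cone contains $n_1+1$ centres of such balls, all different from $z$. The centre farthest from $z$ is then strictly closer to the other $n_1$ centres than to $z$, which is impossible. In particular, each point is a neighbour of at most $C$ points.

For $q\in H^s$ supported in $\mathcal B$, let $\Xi(q):=\langle\Phi_w\bar a-g,\psi\rangle$, with $\psi$ as in Lemma A.1(2). This is a linear combination of the values of $q$ at the chart points of the neurons of $w$ and $g$, and
$$
|\Xi(q)|\le C\|\Phi_w\bar a-g\|\,\|q\|_s.
$$
Define
$$
e(x):=\tau^{-2}\sup\big\{\Xi(q)^2:\ \operatorname{supp}q\subset B_x,\ \|q\|_s\le1\big\}+\sum_{j:\,x(w_j)\in B_x}\bar a_j^2 .
$$
Bounded overlap gives $\|\sum_xq_x\|_s^2\le C\sum_x\|q_x\|_s^2$ whenever $\operatorname{supp}q_x\subset B_x$. By duality, $\sum_xe(x)\le CG$.

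Call $x$ *bad* if $B_x$ contains the chart point of a neuron of $g$, or if $e(x)>C'G/N'$. There are at most $CM+CN'/C'$ bad points. Each can be reached from at most $C$ points in at most $n_0$ moves from a point to one of its neighbours. If $C'$ and $N'/M$ are large enough, there is therefore a starting point from which no bad point can be reached in this way.

*Step 2: a triangular configuration.* We find points $x_1,\dots,x_{n_0}\in\mathcal X$, none of them bad, radii $0<h_l\le\varrho(x_l)$, and a point $c\in\mathcal X$ such that
$$
|x_l-c|\le8h_l,\qquad x_k\notin B(x_l,h_l)\quad\text{for }k<l. \tag{10}
$$

From the starting point, move repeatedly to a neighbour whose value of $\varrho$ is at most a quarter of the current one.

Suppose first that this walk visits $n_0$ points $x_1,\dots,x_{n_0}$. Take $h_l=\varrho(x_l)$ and $c=x_{n_0}$. Then $|x_l-c|\le\frac43h_l$. Moreover, $x_k\in B(x_l,h_l)$ would imply $\varrho(x_k)\le2\varrho(x_l)$, which is false for $k<l$.

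Otherwise the walk stops at a point $x$ all of whose neighbours satisfy $\varrho>\varrho(x)/4$. Let $\mathcal X_1$ be the set of these neighbours. Given $\mathcal X_l$, with diameter $\delta_l$, use the pigeonhole principle to choose $\mathcal X_{l+1}\subset\mathcal X_l$ with diameter at most $\delta_l/4$ and with at least a fraction $c_m>0$ of the points. Some $x_l\in\mathcal X_l$ is at distance at least $\delta_l/4$ from $\mathcal X_{l+1}$.

We fix $n_1$ so large that $\mathcal X_{n_0+1}$ has at least two points. Take $c\in\mathcal X_{n_0+1}$ and $h_l:=\delta_l/8\le\varrho(x)/4<\varrho(x_l)$. Then (10) holds.

*Step 3: deletion.* Let $\chi_l$ be a smooth bump at scale $h_l$, supported in $B(x_l,h_l)$, with $0\le\chi_l\le1=\chi_l(x_l)$. For $\chi=\sum_lt_l\chi_l$, put $a'_j:=\chi(x(w_j))\,\bar a_j$. Since $n_0>2m$, we can choose $(t_l)\ne0$ such that
$$
\sum_ja_j'w_j=0,\qquad\sum_ja'_j\operatorname{sgn}(w_j^i)\,w_j=0. \tag{11}
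$$
By (10), the matrix $(\chi_l(x_k))$ is triangular, with unit diagonal and entries in $[0,1]$. Its inverse is therefore bounded by $C$. After rescaling, we have $|t_l|\le C$ for all $l$, and $\chi(x_k)=1$ for some $k$.

Let $j$ be the neuron with $x(w_j)=x_k$. The $j$-th coordinate of $\bar a-a'$ vanishes, so (6) gives
$$
Q(w^{\{j\}})-Q(w)\le\tau^{-2}\|\Phi_wa'\|^2+|a'|^2 .
$$
Clearly $|a'|^2\le C\sum_le(x_l)$.

To bound the first term, let $\|\psi\|\le1$ and take $q$ from Lemma A.1(1). The first identity in (11) removes the linear part of $\hat\psi$ from $\langle\Phi_wa',\psi\rangle$. The second allows us to subtract any affine function from $q$. Since each $\chi_l$ vanishes at the neurons of $g$,
$$
\langle\Phi_wa',\psi\rangle=\sum_lt_l\,\Xi\big(\chi_l\,(q-L_cq)\big)\le C\tau\sum_le(x_l)^{1/2},
$$
by Lemma A.2(1). No $x_l$ is bad, so the total cost is at most $CG/N'$. ∎

**Proof of Lemma 4.5.**

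*Step 1: local solutions.* For a finite set $A$ of unit vectors, consider the convex set
$$
\mathcal K_A:=\big\{\psi:\ |\psi|_w\le\sqrt\Lambda,\ \ |\hat\psi-\hat r|\le\sqrt\Lambda\text{ on }A\big\}.
$$
By (7),
$$
Q(w)-Q(w\oplus v)=\min_\psi\Big\{|\psi|_w^2+\sum_l\big(\hat\psi(v_l)-\hat r(v_l)\big)^2\Big\}
$$
for every list $v=(v_l)$. Hence $\mathcal K_A\neq\emptyset$ whenever $|A|\le n_*$.

In Step 2 we construct a family $\mathcal A$ of at most $CM$ sets, including $\emptyset$. Each has at most $n_2=n_2(m)$ elements. Put $n_*:=(m+1)n_2$.

For $A\in\mathcal A$, the linear parts of the functions $\hat\psi$ with $\psi\in\mathcal K_A$ form a convex subset of $\mathbb R^m$. Any $m+1$ of these subsets intersect. By Helly's theorem, we can choose $\psi_A\in\mathcal K_A$, $A\in\mathcal A$, all with the same linear part. Then each $\hat\psi_A-\hat\psi_\emptyset$ is even.

*Step 2: a partition of unity with few labels.* Fix a smooth, even, $0$-homogeneous partition of unity $(\varpi_i)_{i\le m}$ on $\mathbb R^m\setminus\{0\}$, where $\varpi_i$ is compactly supported in $(-2,2)^{m-1}$ in chart $i$. Work in chart $i$, and let $\mathcal S$ be the set of points $x(v_l)$ with $\varpi_i(v_l)\neq0$. Assume that $\mathcal S\ne\emptyset$.

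Let $h_k:=8\sqrt m\,2^{-k}$, and let $k_1$ be the first index with $h_{k_1}\le\tau^{2/3}$. Choose nested maximal $h_k$-separated subsets $\mathcal S^0\subset\dots\subset\mathcal S^{k_1}$ of $\mathcal S$. The set $\mathcal S^0$ is a single point. A *node* is a pair $\mathsf a=(x,k)$ with $x\in\mathcal S^k$.

Choose smooth cutoffs $\Psi_k$ at scale $h_k$, with values in $[0,1]$, equal to $1$ where $\operatorname{dist}(\cdot,\mathcal S)\le h_k$ and supported where $\operatorname{dist}(\cdot,\mathcal S)<\frac32h_k$. Split $\Psi_k-\Psi_{k+1}$ for $k<k_1$, and $\Psi_{k_1}$ for $k=k_1$, into smooth pieces $\chi_{(x,k)}\ge0$ at scale $h_k$, supported in $B(x,3h_k)$. Then
$$
\sum_{\mathsf a}\chi_{\mathsf a}=1\quad\text{on }\mathcal O:=\{\operatorname{dist}(\cdot,\mathcal S)<h_0\}\supset[-2,2]^{m-1}.
$$
For $k<k_1$, the support of $\chi_{(x,k)}$ lies where $\frac12h_k\le\operatorname{dist}(\cdot,\mathcal S)\le\frac32h_k$.

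Call $(x,k)$ and $(x',k')$ *adjacent* if $|k-k'|\le1$ and $|x-x'|\le6\max\{h_k,h_{k'}\}$. Each node is adjacent to at most $C$ nodes, including itself. Nodes whose supports intersect are adjacent.

Call $(x,k)$ *marked* if $k\in\{0,k_1\}$, or $x\notin\mathcal S^{k-1}$, or it is adjacent to a node $(x',k')$ with $x'\ne x$.

There are at most $CM$ marked nodes. This is clear for the first two types. For the third, $|x-x'|\le12h_k<h_{k-4}$, so one of $x,x'$ first enters the nets at a level in $[k-3,k+1]$. Charge $(x,k)$ to that point. By separation, each point of $\mathcal S$ is charged at most $C$ times.

Define the *label* $\mathsf L(x,k)$ to be the last marked node $(x,k')$ with $k'\le k$. Two adjacent unmarked nodes have the same label.

For a marked node $\mathsf b$, consider all marked nodes $(x,k)$ that are adjacent to some node labelled $\mathsf b$. There are at most $C$ of them. Indeed, an unmarked node labelled $\mathsf b$ is adjacent only to nodes with the same centre, and the only marked ones among these are $\mathsf b$ and the next marked node with that centre. Let $A_{\mathsf b}$ consist of the unit vectors, of both signs, whose chart points lie in the stencils at these $(x,h_k)$.

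The sets $A_{\mathsf b}$ from all charts, together with $\emptyset$, form $\mathcal A$.

*Step 3: patching.* Let $q_{\mathsf b}$ represent $\hat\psi_{A_{\mathsf b}}-\hat\psi_\emptyset$ as in Lemma A.1(1), so that $\|q_{\mathsf b}\|_s\le C\sqrt\Lambda/\tau$. Define
$$
q^i:=\sum_{\mathsf a}\chi_{\mathsf a}\,q_{\mathsf L(\mathsf a)}.
$$
If $\mathcal S=\emptyset$, put $q^i:=0$.

Let $\mathsf b=(x,k)$ be marked and let $\mathsf a$ be adjacent to it. Both $A_{\mathsf b}$ and $A_{\mathsf L(\mathsf a)}$ contain the stencil at $(x,h_k)$. On this stencil,
$$
|q_{\mathsf L(\mathsf a)}-q_{\mathsf b}|\le C\sqrt\Lambda\le Ch_k^{3/2}\sqrt\Lambda/\tau .
$$
By Lemma A.2(2), the function
$$
\tilde q_{\mathsf b}:=q_{\mathsf b}+\sum_{\mathsf a\text{ adjacent to }\mathsf b}\chi_{\mathsf a}\,(q_{\mathsf L(\mathsf a)}-q_{\mathsf b})
$$
satisfies $\|\tilde q_{\mathsf b}\|_s\le C\sqrt\Lambda/\tau$.

Let $z\in\mathcal O$. If $z$ lies in the support of a marked node $\mathsf b$, then $q^i=\tilde q_{\mathsf b}$ near $z$. Otherwise all nodes whose supports contain $z$ have one label $\mathsf b$, and $q^i=q_{\mathsf b}$ near $z$. Thus $q^i$ agrees locally with one of at most $CM$ functions of norm at most $C\sqrt\Lambda/\tau$. Since $s$ is an integer, it follows that
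$$
\|q^i\|^2_{H^s(\mathcal O)}\le CM\Lambda/\tau^2 .
$$

Extend each $\varpi_i$ to a smooth function on $\mathbb R^{m'}$ supported in the corresponding $\mathcal O$. Lemma A.1(2) gives $\psi$ with $\tau^2\|\psi\|^2\le CM\Lambda$ and
$$
\hat\psi(v)=\hat\psi_\emptyset(v)+\sum_i\varpi_i(v)\,|v^i|\,q^i(x(v)).
$$
At each $v$, the value $\hat\psi(v)$ is a convex combination of the numbers $\hat\psi_A(v)$, $A\in\mathcal A$. Hence
$$
\sum_j\hat\psi(w_j)^2\le\sum_{A\in\mathcal A}\sum_j\hat\psi_A(w_j)^2\le CM\Lambda .
$$

Finally, at a given unit vector $v_l$ only nodes of level $k_1$ contribute to this combination. These nodes are marked, and each of their sets $A$ contains a vector within $C\tau^{2/3}$ of $v_l$. The function $\hat\psi_A-\hat r$ has Lipschitz constant at most $\|\psi_A\|+\|r\|\le(\sqrt\Lambda+\sqrt{Q(w)})/\tau$. This gives the second bound. ∎

### A.2. Proof of the probabilistic lemmas

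**Proof of Lemma 4.1.** Let $h(\theta):=\mathbb E[H(\theta,X)]$, which equals $\nabla u(\theta)$ almost everywhere. We have $|H(\theta,x)|\le C(1+|\theta|)^3$ and
$$
\langle\theta,h(\theta)\rangle=2\mathbb E\big[(f_\theta(Z)-Y)f_\theta(Z)\big]+\eta|\theta|^2\ge-\tfrac12 .
$$
By Itô's formula and optional stopping, $\Theta$ does not explode. Moreover, it leaves $B(0,T^3)$ before time $(k_*+1)T$ with probability at most $P^{-3}$.

Multiply $H$, $H_\lambda$ and $h$ by $\min\{1,(2-|\theta|/T^3)_+\}$, keeping the same notation. All three are then bounded by $T^C$. It suffices to show that the modified algorithm and the modified diffusion, observed on the whole time grid, are within $P^{-3}$ in total variation. We compare both with the Euler scheme $\bar\Theta$ with drift $-h$.

Given the current state, the one-step laws of the algorithm and of $\bar\Theta$ are, after a common affine change of variables, those of $\xi+V$ and $\xi$. Here $\xi$ is standard Gaussian, and $V$ is independent of $\xi$ with $|V|\le T^C\sqrt\lambda$ and $|\mathbb EV|\le T^C\lambda$. If $V'$ is an independent copy of $V$, their $\chi^2$-divergence is
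$$
\mathbb Ee^{\langle V,V'\rangle}-1\le|\mathbb EV|^2+\mathbb E\langle V,V'\rangle^2\le T^C\lambda^2 .
$$
By the chain rule, the relative entropy between the two chains is at most $T^C\lambda$.

Next, interpolate $\bar\Theta$ continuously, and let $\underline t$ be the last grid time before $t$. By Girsanov's theorem, the relative entropy of $\bar\Theta$ with respect to the diffusion is at most
$$
T^C\int\mathbb E|h(\bar\Theta_t)-h(\bar\Theta_{\underline t})|^2\,\mathrm dt .
$$

Put $\delta:=\lambda^{1/4}$. The increment $|\bar\Theta_t-\bar\Theta_{\underline t}|$ exceeds $\delta$ with probability at most $T^C\delta^2$. If it does not, the two values of $H(\cdot,(y,z))$ differ by at most $T^C\delta$, unless $|\langle w_j(t),z\rangle|\le\delta$ for some $j$.

Let $t\ge\delta$ and condition on the past at time $t-\delta$. Then $\langle w_j(t),z\rangle$ is within $T^C\delta$ of a Gaussian variable with variance at least $\delta/P^3$. The exceptional event therefore has probability at most $T^C\sqrt\delta$.

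Integrating over $(y,z)$ and $t$, the relative entropy is at most $T^C\lambda^{1/8}$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 4.2.** Part 1 follows from the invariance of $\pi_\beta$. For part 2, let $E':=E+C'D$. Since $u\ge\eta|\theta|^2/2$,
$$
\mu(\beta u>E')\le e^{E-E'+1}\int e^{-\beta u/E'}\,\mathrm d\theta\le e^{1-C'D}\Big(\frac{2\pi E'}{\beta\eta}\Big)^{d/2}\le e^{(C-C')D}.
$$
Take $C'$ large. For part 3, note that $1\le e^{E'-\beta u}$ on $\{\beta u\le E'\}$. ∎

**Proof of Lemma 4.3.** We use the rescaled variables, which change densities by a factor of at most $e^{CD}$, and write $\pi\propto e^{-U}$. Since $\mathrm{KL}(\mu_0|\pi)\le E+CD$, inequality (5) gives a time $t\le T$ at which $\mu:=\mu_0S_t=\rho\pi$ satisfies
$$
I:=\int|\nabla\sqrt\rho|^2\,\mathrm d\pi\le P^C/T .
$$
By the assumption on $T$, we may take $e^\alpha I$ to be smaller than any fixed power of $1/P$. It suffices to show that each of the five requirements on $\mu'$ costs mass at most $CP^{-3}$.

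*Conclusion 1 and the density bound.* Conclusion 1 follows from Lemma 4.2. It implies $|w|\le R:=P^2$.

Domination also gives $\int|\nabla U|\,\mathrm d\mu\le P^C$. The gradient of the Lebesgue density of $\mu$ therefore has $L^1$ norm at most $2\sqrt I+P^C$. Convolving with the uniform law on a cube of side $P^{-C}$ changes this density by at most $P^{-3}$ in $L^1$, and produces a density bounded by $e^{CD}$. So truncating the density of $\mu$ at $e^{CD}$ loses mass at most $P^{-3}$.

*Integrating out the output weights.* By (6), the law $\pi(\cdot\,|w)$ is Gaussian with mean $\bar a$ and covariance at most the identity. The marginal density of $w$ is
$$
\bar\pi(w)\propto e^{-(Q(w)+|w|^2)/2}\,\Delta(w)^{-1/2},\qquad \Delta(w):=\det\big(\mathrm{Id}+\tau^{-2}\Phi_w^*\Phi_w\big).
$$
Shrinking neurons does not increase $\Delta$. Adding a neuron of norm at most $R$ multiplies $\Delta$ by a factor in $[1,P^C]$.

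Put $F(w):=\mathbb E_\pi[\sqrt\rho\,|\,w]$ and $\nu:=F^2\bar\pi$. The Gaussian Poincaré inequality gives
$$
\int(\sqrt\rho-F)^2\,\mathrm d\pi\le I.
$$
Hence the $w$-marginal of $\mu$ is $\nu$ plus a non-negative measure of mass at most $I$. Moreover,
$$
\nabla F=\mathbb E_\pi[\nabla_w\sqrt\rho\,|\,w]-\operatorname{Cov}_\pi(\sqrt\rho,\nabla_wU\,|\,w),
$$
and $\mathbb E_\pi[|\nabla_wU|^2|\,w]\le P^C$ for $|w|\le2R$. A second use of the Poincaré inequality gives
$$
\int_{|w|\le2R}|\nabla F|^2\,\mathrm d\bar\pi\le P^CI. \tag{12}
$$

*Conclusion 2.* Under $\pi(\cdot\,|w)$, the variable $2U-Q(w)-|w|^2$ has the $\chi^2_N$ distribution. It exceeds $20D$ with probability at most $2^{N/2}e^{-5D}\le P^{-4}$. Since $\rho\le2F^2+2(\sqrt\rho-F)^2$, this event has $\mu$-measure at most $2P^{-4}+2I$.

*Conclusion 3.* Let $\Gamma$ be the set of $w$ with $|w|\le R$ for which conclusion 3 fails, and put $b:=(1-1/N)^{1/2}$. Testing with $\bar a/b$ gives $Q(bw)\le Q(w)+|\bar a|^2/(N-1)$. Thus, on $\Gamma$,
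$$
Q(bw)+|bw|^2\le Q(w)+|w|^2-10\ell .
$$
It follows that $\bar\pi(bw)\ge P^5\bar\pi(w)$. By convexity in the squared scaling factor, also $\bar\pi(b'w)\ge\bar\pi(w)$ for $b\le b'\le1$.

The Jacobians of these dilations are at least $2^{-m}$. Write $F(w)-F(bw)$ as an integral along the ray and change variables. Using (12), we obtain
$$
\nu(\Gamma)\le2\int_\Gamma F(bw)^2\,\mathrm d\bar\pi+2\int_\Gamma\big(F(w)-F(bw)\big)^2\mathrm d\bar\pi\le CP^{-5}+P^CI .
$$

*Conclusion 4.* Fix $J$, and fix $w^J$ with $|w^J|\le R$. Regard $F$ as a function of the remaining block $v\in\mathbb R^{mn_*}$. Let $B_R$ and $B_1$ be the centred balls of radii $R$ and $1$ in this space, and set
$$
W(v):=\tfrac12\big(|v|^2+Q(w^J\oplus v)-Q(w^J)\big).
$$
On $B_R$, the conditional density of $\bar\pi$ is proportional to $e^{-V}$, where $W\le V\le W+C\ell$. By (7), the function $W$ is $P^C$-Lipschitz on $B_R$.

Also $W(0)=0$, and $W(bv)$ is convex in $b^2$. Hence, with $\omega:=\min\{1,e^{-W}\}$,
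$$
e^{-V(bv)}\ge P^{-C}\omega(v)\qquad\text{for }v\in B_R,\ 0\le b\le1.
$$
On $B_1$ we have $W\le\frac12$, and so $e^{-V}\ge P^{-C}$.

Let $\bar F$ be the average of $F$ over $B_1$. Integrate $\nabla F$ along the ray from $v$ to $v/R$, and then apply the Poincaré inequality on $B_1$. Each change of variables costs a factor of at most $R^{mn_*}$. This yields
$$
\mathcal R:=\int_{B_R}\omega\,(F-\bar F)^2\,\mathrm dv\le P^C\int_{B_R}|\nabla F|^2e^{-V}\,\mathrm dv. \tag{13}
$$

Define
$$
\Gamma_1:=\{v\in B_R:\ W\ge-\alpha/2\},\qquad \Gamma_2:=\{v\in B_R:\ W\le-\alpha/2-C'\ell\}.
$$
If $|w|\le R$ and $Q(w^J)-Q(w)\le\alpha$, then the block of $w$ indexed by $J$ belongs to $\Gamma_1$.

Suppose that some list $v$ of unit vectors satisfies $Q(w^J)-Q(w^J\oplus v)>\alpha+(2C'+1)\ell$. By the Lipschitz bound, $\Gamma_2$ then has volume $|\Gamma_2|\ge P^{-C}$. We have $e^{-V}\le e^{\alpha/2}\omega$ on $\Gamma_1$ and $\omega=1$ on $\Gamma_2$. Therefore
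$$
\int_{\Gamma_1}F^2e^{-V}\le2e^{\alpha/2}\big(|B_R|\bar F^2+\mathcal R\big),\qquad
|\Gamma_2|\,\bar F^2\le2P^{C-C'}e^{-\alpha/2}\int_{B_R}F^2e^{-V}+2\mathcal R .
$$
Combining these bounds with (13) gives
$$
\int_{\Gamma_1}F^2e^{-V}\le P^{C-C'}\int_{B_R}F^2e^{-V}+e^{\alpha/2}P^C\int_{B_R}|\nabla F|^2e^{-V},
$$
where $C$ does not depend on $C'$.

Integrate over those $w^J$ for which such a list exists, use (12), and sum over the at most $P^{n_*}$ sets $J$. The set where $|w|\le R$ and conclusion 4 fails has $\nu$-measure at most $P^{C-C'}+e^{\alpha/2}P^CI$. Taking $C'$ large completes the proof. ∎
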